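# Doubly Smoothed Optimistic Gradients: The Exact Trade-off Between Convex-Concave and Nonconvex-Concave Rates under Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly Smoothed Optimistic Gradient Descent Ascent (DS-OGDA) was designed to solve several classes of smooth minimax problems with one set of parameters. We determine, up to absolute constants, how well one set can serve convex-concave and nonconvex-concave problems together. The parameters are constant during the run, may depend on the horizon $T$, and lie in a range that contains those of the original analysis. The nonconvex-concave problems have a bounded dual domain, initial gap and initial gradient, while their primal domain may be unbounded.

We show that every such parameter set has a response time $M\in[1,T]$ with two consequences. Its worst-case duality gap on convex-concave problems is $\Omega(M/T)$, and its worst-case game stationarity on nonconvex-concave problems is $\Omega(1/M+\sqrt{M/T})$. This remains true with any number of smoothing variables. For every $M$, we give DS-OGDA parameters that attain both bounds, the first at the averaged iterate. Hence one asymmetric parameter set has complexities $\mathcal O(\epsilon^{-3/2})$ and $\mathcal O(\epsilon^{-3})$ on the two classes, in place of the previously stated $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-4})$. Parameters with the optimal convex-concave rate have constant worst-case error on nonconvex-concave problems. We also find the exact trade-off for optimization stationarity.

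**Keywords:** Smooth Minimax Optimization, First-Order Methods, Lower Bounds

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{P}$$
where $f$ has a Lipschitz gradient, $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $\mathcal Y\subseteq\mathbb R^d$ is compact and convex. For convex-concave (C-C) problems one seeks an approximate saddle point (SP). For nonconvex-concave (NC-C) problems one seeks a game stationary (GS) or optimization stationary (OS) point.

Zheng, So and Li (2025) ask for two properties of a single-loop method. *Universal applicability* means that one parameter set works without knowledge of the problem class. *Optimal achievability* means that tuning to a known class gives the optimal or best known rate. For their method, DS-OGDA, they state the rates $T^{-1/2}$ on C-C problems and $T^{-1/4}$ on NC-C problems under one parameter set. Under another set they state the C-C rate $T^{-1}$, which is optimal (Ouyang and Xu, 2021). This leaves open whether the loss from $T^{-1}$ to $T^{-1/2}$ is necessary, and more generally which pairs of rates one parameter set can have.

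Other work treats the NC-C class on its own. The closest is that of Li, Nagarajan, Pan and Zhang (2026). They add a fixed dual perturbation to Smoothed GDA (Zhang et al., 2020), obtain $\mathcal O(\epsilon^{-3})$ for GS and $\mathcal O(\epsilon^{-4})$ for OS, and give tightness results for the methods they analyze. Mahdavinia et al. (2022) prove lower bounds for OGDA without smoothing. Li, Farnia, Das and Jadbabaie (2022) determine the step-size ratio that GDA needs for local convergence under strong concavity. Accelerated methods reach $\tilde{\mathcal O}(\epsilon^{-5/2})$ for GS and $\tilde{\mathcal O}(\epsilon^{-3})$ for OS (Lin et al., 2020). For oracle lower bounds and optimal methods, see Pan et al. (2026), Wu et al. (2026) and Zhang, Xu and So (2026). To our knowledge, none of these results relates the rates that the same parameters have on the two classes.

We find this relation exactly. Our results concern constant parameters satisfying Condition 2.1 and the normalized classes of Definition 2.2, in which NC-C problems may have an unbounded primal domain.

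1. **Lower bound.** Every parameter set satisfies $\mathrm{SP}_T\cdot\mathrm{GS}_T=\Omega(1/T)$ and $\mathrm{SP}_T\cdot\mathrm{OS}_T^2=\Omega(1/T)$, where these symbols denote worst-case errors after $T$ iterations. This holds for any number of smoothing variables, with or without optimism, and for simultaneous or alternating updates.
2. **Matching parameters.** DS-OGDA attains the whole frontier. In particular, one parameter set gives $T^{-2/3}$ for the averaged iterate on C-C problems and $T^{-1/3}$ for GS on NC-C problems.
3. **The role of the second smoothing.** With the usual primal smoothing and at most a fixed dual perturbation, $\mathrm{SP}_T\cdot\mathrm{GS}_T^2=\Omega(1/T)$. The moving dual anchor of DS-OGDA lowers this product to order $T^{-4/3}$.

| Parameters | C-C: SP | NC-C: GS | NC-C: OS |
|---|---|---|---|
| Zheng et al. (2025), Theorem 2.1, as stated | $\mathcal O(T^{-1/2})$ | $\mathcal O(T^{-1/4})$ | – |
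| Li et al. (2026), tuned for GS | – | $\mathcal O(T^{-1/3})$ | – |
| Theorem 2.2, $M=1$ | $\Theta(T^{-1})$ | $\Theta(1)$ | $\Theta(1)$ |
| Theorem 2.2, $M=T^{1/3}$ | $\Theta(T^{-2/3})$ | $\Theta(T^{-1/3})$ | $\Theta(T^{-1/6})$ |
| Theorem 2.2, $M=T^{1/2}$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/4})$ | $\Theta(T^{-1/4})$ |

*Table 1: Errors after $T$ iterations. Each row uses one parameter set.*

These are not oracle lower bounds. They do not cover momentum, and a method that switches parameters or interleaves two runs avoids the trade-off. Our matching parameters are asymmetric, and we claim nothing for the convex-nonconcave and Kurdyka-Łojasiewicz classes that Zheng et al. (2025) also consider. Symmetric parameters are examined in Section 4.

**Notation.** We write $a\lesssim b$ or $a=\mathcal O(b)$ for a bound with an absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences. The normal cone of $\mathcal X$ is $N_{\mathcal X}$, and $a_+=\max\{a,0\}$. For a sequence, $\Delta a^t=a^{t+1}-a^t$. We identify $\mathbb R^2$ with $\mathbb C$ and keep the real inner product.

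**Organization.** Section 2 states the results and Section 3 proves them. Section 4 treats single smoothing and symmetric parameters. Section 5 concludes.

## 2 Main Results

We scale the smoothness constant to one.

**Assumption 2.1.** The function $f$ is continuously differentiable, and $\nabla f$ is $1$-Lipschitz on $\mathcal X\times\mathcal Y$. The function $f(x,\cdot)$ is concave for every $x\in\mathcal X$, and $\operatorname{diam}(\mathcal Y)\le2$.

### 2.1 Smoothed Gradient Methods

A *smoothed rule* on a closed convex set $\mathcal U$ has a step size $\eta>0$, an optimism switch $\omega\in\{0,1\}$, and finitely many anchors $w_j$. Each anchor has a weight $r_j\ge0$ and a rate $\beta_j$. Given gradients $g^t$, the rule computes
$$
\begin{aligned}
G^t&=g^t+\textstyle\sum_j r_j(u^t-w_j^t),\\
u^{t+1}&=\operatorname{proj}_{\mathcal U}\big(u^t-\eta G^t-\omega\eta(G^t-G^{t-1})\big),\\
w_j^{t+1}&=w_j^t+\beta_j(u^t-w_j^t),
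\end{aligned}\tag{1}
$$
starting from $w_j^0=u^0$ and $G^{-1}=G^0$.

> **Algorithm 1 (Smoothed gradient method).** Choose a smoothed rule for each player and a switch $\tau\in\{0,1\}$. For $t=0,\dots,T-1$:
> 1. update $x^t$ by the primal rule on $\mathcal X$ with $g^t=\nabla_xf(x^t,y^t)$;
> 2. update $y^t$ by the dual rule on $\mathcal Y$ with $g^t=-\nabla_yf(x^{t+\tau},y^t)$.

Subscripts $x,y$ distinguish the parameters of the two rules. DS-OGDA is the case $\omega_x=\omega_y=1$, $\tau=0$, with one primal anchor $z$ and one dual anchor $v$. DS-GDA (Zheng et al., 2023) and Smoothed GDA have $\omega_x=\omega_y=0$ and $\tau=1$. They move the anchor toward the new iterate, which amounts to shifting its index and replacing $r$ by $(1-\beta)r$. An anchor with rate zero is a fixed quadratic perturbation.

**Condition 2.1 (Admissible parameters).** Both rules satisfy $\eta\,(1+\sum_jr_j)\le1/6$ and $0\le\beta_j\le1/2$. The parameters and the number of anchors may depend on $T$.

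The choices in Theorem 2.2 and Condition 3.1 of Zheng et al. (2025), including their symmetric choice, are admissible.

### 2.2 Trade-off Results

**Definition 2.1 (Stationarity measures).** Let $\phi(x)=\max_{y\in\mathcal Y}f(x,y)$, and define
$$
\begin{aligned}
\operatorname{sp}(x,y)&=\phi(x)-\min_{x'\in\mathcal X}f(x',y),\\
\operatorname{gs}(x,y)&=\max\big\{\operatorname{dist}(0,\nabla_xf(x,y)+N_{\mathcal X}(x)),\ \operatorname{dist}(0,-\nabla_yf(x,y)+N_{\mathcal Y}(y))\big\},\\
\operatorname{os}(x)&=\big\|x-\operatorname{argmin}_{x'\in\mathcal X}\{\phi(x')+\|x'-x\|^2\}\big\|.
\end{aligned}
$$

**Definition 2.2 (Classes and worst-case errors).** An instance consists of a problem satisfying Assumption 2.1 and a feasible starting point.

- It belongs to $\mathcal C$ if $f$ is convex in $x$ and $\operatorname{diam}(\mathcal X)\le2$.
- It belongs to $\mathcal N$ if $\phi(x^0)-\inf_{\mathcal X}\phi\le1$ and $\|\nabla f(x^0,y^0)\|\le1$.

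For a given parameter set, let
$$
\mathrm{SP}_T=\sup_{\mathcal C}\operatorname{sp}\Big(\frac1T\sum_{t=1}^T(x^t,y^t)\Big),\qquad
\mathrm{GS}_T=\sup_{\mathcal N}\min_{t\le T}\operatorname{gs}(x^t,y^t),\qquad
\mathrm{OS}_T=\sup_{\mathcal N}\min_{x}\operatorname{os}(x).
$$
The last minimum runs over all primal iterates and primal anchors up to time $T$.

One number, which depends only on the primal rule, limits all three errors. We call it the *response time*:
$$M=\min\Big\{T,\ \frac1{\eta_x}+\sum_j\frac{r_{x,j}}{\beta_{x,j}+1/T}\Big\}\in[1,T].\tag{2}$$

**Theorem 2.1 (Lower bounds).** *Let $T\ge1$. Every admissible parameter set for Algorithm 1 satisfies*
$$\mathrm{SP}_T\gtrsim\frac MT,\qquad \mathrm{GS}_T\gtrsim\frac1M+\sqrt{\frac MT},\qquad \mathrm{OS}_T\gtrsim\frac1{\sqrt M}+\sqrt{\frac MT}.$$
*Instances with $n,d\le2$ suffice. The first bound also holds if the average is replaced by any function of the observed iterates and gradients.*

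DS-OGDA attains the three bounds simultaneously.

**Theorem 2.2 (Matching parameters).** *There is an absolute constant $\eta>0$ with the following property. For every $T\ge1$ and $M\in[1,T]$, DS-OGDA with*
$$r_x=2,\quad \eta_x=\eta,\quad\beta_x=\frac{\eta^2}M,\qquad r_y=\frac1M,\quad\eta_y=\frac\eta{16},\quad\beta_y=\frac1{2M^2}\tag{3}$$
*is admissible, has response time $\Theta(M)$, and satisfies*
$$\mathrm{SP}_T\lesssim\frac MT,\qquad \mathrm{GS}_T\lesssim\frac1M+\sqrt{\frac MT},\qquad \mathrm{OS}_T\lesssim\frac1{\sqrt M}+\sqrt{\frac MT}.$$

**Corollary 2.1 (Achievable exponents).** *Let $a,b\ge0$. There are admissible parameters, one set for each $T$, with $\mathrm{SP}_T=\mathcal O(T^{-a})$ and*

*(i) $\mathrm{GS}_T=\mathcal O(T^{-b})$ if and only if $a+b\le1$ and $b\le1/3$;*

*(ii) $\mathrm{OS}_T=\mathcal O(T^{-b})$ if and only if $a+2b\le1$ and $b\le1/4$.*

*Proof.* Theorem 2.1 gives $\mathrm{SP}_T\mathrm{GS}_T\gtrsim1/T$ and $\mathrm{GS}_T^3\gtrsim1/T$. It also gives $\mathrm{SP}_T\mathrm{OS}_T^2\gtrsim1/T$ and $\mathrm{OS}_T^4\gtrsim1/T$. Conversely, apply Theorem 2.2 with $M=T^b$ in (i) and $M=T^{2b}$ in (ii). ∎

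**Remark 2.1.** The pair $(a,b)=(1/2,1/4)$ is a corner of the frontier for OS. For GS it is dominated in both coordinates by $(2/3,1/3)$. If $\mathrm{SP}_T=\mathcal O(1/T)$, then $M=\mathcal O(1)$, and neither NC-C error tends to zero. Note that Zheng et al. (2025) state their C-C rates for one of the iterates. Our C-C upper bound is for the average, as in Mokhtari et al. (2020).

## 3 Proof of Main Results

Sections 3.1 and 3.2 prove Theorem 2.2, and Section 3.3 proves Theorem 2.1. Admissibility of (3) for $\eta\le1/18$ and the order of its response time follow by substitution. For DS-OGDA we write
$$F(x,y,z,v)=f(x,y)+\frac{r_x}2\|x-z\|^2-\frac{r_y}2\|y-v\|^2,$$
so that $G^t=(\nabla_xF,-\nabla_yF)$ at iteration $t$. The anchors are convex combinations of iterates, so $z^t\in\mathcal X$ and $v^t\in\mathcal Y$.

### 3.1 Upper Bound for Convex-Concave Problems

We use the telescoping argument of Malitsky and Tam (2020) and Mokhtari et al. (2020), and keep the dissipation produced by the anchors.

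Write $u=(x,y)$, $\|u\|_\eta^2=\|x\|^2/\eta_x+\|y\|^2/\eta_y$ and $E^t=G^t-G^{t-1}$. For feasible $u$, the projection step gives
$$\langle G^{t+1}-E^{t+1}+E^t,\,u^{t+1}-u\rangle\le\tfrac12\|u^t-u\|_\eta^2-\tfrac12\|u^{t+1}-u\|_\eta^2-\tfrac12\|\Delta u^t\|_\eta^2.$$
Summing and using $E^0=0$, we obtain
$$\sum_{t=1}^T\langle G^t,u^t-u\rangle\le\tfrac12\|u^0-u\|_\eta^2+\langle E^T,u^T-u\rangle-\sum_{t<T}\Big(\tfrac12\|\Delta u^t\|_\eta^2+\langle E^t,\Delta u^t\rangle\Big).\tag{4}$$
Let $S_t=r_x\|x^t-z^t\|^2+r_y\|y^t-v^t\|^2$, so that $S_0=0$. For $t\ge1$, the parameters (3) give $\|E^t\|\le3\|\Delta u^{t-1}\|+\sqrt{S_{t-1}}$. Hence $\langle E^T,u^T-u\rangle\lesssim1$ and
$$\sum_{t<T}|\langle E^t,\Delta u^t\rangle|\le\frac72\sum_{t<T}\|\Delta u^t\|^2+\frac12\sum_{t=1}^TS_t.\tag{5}$$
The anchor update gives the identity
$$r_x\langle x^t-z^t,x^t-x\rangle=r_x\Big(1-\frac{\beta_x}2\Big)\|x^t-z^t\|^2+\frac{r_x}{2\beta_x}\big(\|z^{t+1}-x\|^2-\|z^t-x\|^2\big),$$
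and the same holds for $y$ and $v$. Insert these identities into the left side of (4). They absorb the last sum in (5), and $\eta\le1/7$ absorbs the other sum. Therefore
$$\sum_{t=1}^T\big(\langle\nabla_xf(u^t),x^t-x\rangle-\langle\nabla_yf(u^t),y^t-y\rangle\big)\lesssim\frac1{\eta_y}+\frac{r_x}{\beta_x}+\frac{r_y}{\beta_y}\lesssim M.$$
Each summand is at least $f(x^t,y)-f(x,y^t)$. Jensen's inequality now gives $\mathrm{SP}_T\lesssim M/T$. ∎

### 3.2 Upper Bound for Nonconvex-Concave Problems

Let $\mu=r_y=1/M$. For fixed $v$, the smoothed problem is strongly concave in $y$. We use the Lyapunov function of Zhang et al. (2020), with $\beta_x$ proportional to $\mu$ as in Yang et al. (2022). Combining a small dual quadratic with primal smoothing is the idea of Li et al. (2026). The additional point here is that $v$ may move at rate $\mu^2$ without changing the order of the NC-C bound. This rate is what made $r_y/\beta_y\lesssim M$ in Section 3.1.

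The function $F$ is $1$-strongly convex in $x$. Define
$$d(y,z,v)=\min_{x\in\mathcal X}F,\qquad p(z,v)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F=\max_{y\in\mathcal Y}d,\qquad\Phi=F-2d+2p.$$
Let $x(y,z)$ and $x^\star(z,v)$ be the minimizers defining $d$ and $p$. By strong convexity, they are Lipschitz in $(y,z)$ and in $z$, respectively, with absolute constants. Danskin's theorem gives
$$\nabla_yd=\nabla_yF(x(y,z),y,z,v),\qquad\nabla_zd=2(z-x(y,z)),\qquad\nabla_zp=2(z-x^\star(z,v)).$$
Thus $\Phi$ has a $C$-Lipschitz gradient in $(x,y,z)$. It is also $10\mu$-Lipschitz in $v\in\mathcal Y$, and $\|\Delta v^t\|\le\mu^2$. Until $\eta$ is fixed below, no constant depends on it.

**Error bounds.** Put $\Delta_t=(\Delta x^t,\Delta y^t,\Delta z^t)$, $\Delta_{-1}=0$ and $\varepsilon_t=\|\Delta_t\|+\|\Delta_{t-1}\|+\mu^3$. Unindexed quantities are evaluated at iteration $t+1$. We have $\|2G^t-G^{t-1}-G^{t+1}\|\lesssim\varepsilon_t$. Hence there are $n_x\in N_{\mathcal X}(x)$ and $n_y\in N_{\mathcal Y}(y)$ with
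$$
\begin{gathered}
\nabla_xF+n_x=-\frac{\Delta x^t}{\eta_x}+\mathcal O(\varepsilon_t),\qquad-\nabla_yF+n_y=-\frac{\Delta y^t}{\eta_y}+\mathcal O(\varepsilon_t),\\
x-z=\frac{\Delta z^t}{\beta_x}+\mathcal O(\varepsilon_t).
\end{gathered}\tag{6}
$$
Let $e_1=\|x-x(y,z)\|$ and $e_2=\|x(y,z)-x^\star\|$. Strong convexity in $x$ and $\mu$-strong concavity of $d$ in $y$ give
$$e_1\le\|\nabla_xF+n_x\|,\qquad\tfrac12e_2^2\le F(x^\star,y,z,v)-d\le p-d\le\frac{\|\nabla_yd-n_y\|^2}{2\mu}.$$
Since $\|\nabla_yd-\nabla_yF\|\le e_1$, it follows that
$$e_1\le\frac{\|\Delta x^t\|}{\eta_x}+C\varepsilon_t,\qquad e_2\lesssim\frac{\varepsilon_t}{\eta\sqrt\mu}.\tag{7}$$

**Descent.** The partial gradients of $\Phi$ are
$$\nabla_x\Phi=\nabla_xF,\qquad\nabla_y\Phi=-\nabla_yF+2(\nabla_yF-\nabla_yd),\qquad\nabla_z\Phi=2(z-x)+4(x(y,z)-x^\star).$$
Expand $\Phi$ at iteration $t+1$. Using (6), $\langle n_x,\Delta x^t\rangle\ge0$ and $\langle n_y,\Delta y^t\rangle\ge0$, we get
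$$\Phi^{t+1}-\Phi^t\le-\frac{\|\Delta x^t\|^2}{\eta_x}-\frac{\|\Delta y^t\|^2}{\eta_y}-\frac{2\|\Delta z^t\|^2}{\beta_x}+2e_1\|\Delta y^t\|+4e_2\|\Delta z^t\|+C\varepsilon_t^2+C\mu^3.$$
By (3), (7) and Young's inequality,
$$2e_1\|\Delta y^t\|\le\frac{\|\Delta x^t\|^2}{4\eta_x}+\frac{\|\Delta y^t\|^2}{4\eta_y}+C\varepsilon_t^2,\qquad4e_2\|\Delta z^t\|\le\frac{\|\Delta z^t\|^2}{\beta_x}+C\varepsilon_t^2.$$
Set $D_t=\|\Delta x^t\|^2/\eta_x+\|\Delta y^t\|^2/\eta_y+\|\Delta z^t\|^2/\beta_x$ and $D_{-1}=0$. Since $\|\Delta_t\|^2\le\eta D_t$,
$$\Phi^{t+1}-\Phi^t\le-\tfrac34D_t+C\eta(D_t+D_{t-1})+C\mu^3.\tag{8}$$
Now fix $\eta\le1/18$ such that $C\eta\le1/8$ in (8).

**Stationarity.** We always have $\Phi=(F-d)+(p-d)+p\ge\inf\phi-2\mu$. At the start, $F-d\le1/2$ and $p\le\phi(x^0)\le F+2$. Hence $\Phi^0-\Phi^T\le6$. Summing (8) gives an index $t<T$ with $D_t+D_{t-1}\lesssim1/T+\mu^3$. At this index, (6) and (7) show that
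$$\|\nabla_xF+n_x\|+\|\nabla_yF-n_y\|+\|x-z\|+e_1+e_2\lesssim\sqrt{\frac{1/T+\mu^3}{\mu}}\le\sqrt{\frac MT}+\frac1M.$$
The partial gradients of $f$ and $F$ differ by $2(x-z)$ and $\mu(y-v)$. This proves the GS bound.

The functions $\phi+\|\cdot-z\|^2$ and $\max_yF(\cdot,y,z,v)$ are $1$-strongly convex and differ by a quantity in $[0,2\mu]$. Their minimizers are therefore within $2\sqrt\mu$ of each other. Thus $\operatorname{os}(z)\le\|z-x\|+e_1+e_2+2\sqrt\mu$, which proves the OS bound. ∎

### 3.3 Proof of the Lower Bounds

A large response time makes the method slow on nearly linear functions. A small response time lets the primal player change the dual gradient faster than the dual player can follow it. We build one hard instance for each effect.

The transfer-function description below is standard; see Lessard et al. (2016). The second instance prescribes a trajectory and then interpolates a function through it, as Cartis et al. (2010) and Goujaud et al. (2023) do for minimization.

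To the rule (1) we associate
$$H(\zeta)=\frac{\zeta(\zeta-1)}{\eta((1+\omega)\zeta-\omega)}+\sum_j\frac{r_j(\zeta-1)}{\zeta-1+\beta_j}.$$
For $\sigma>0$,
$$\frac\sigma{2\eta}\le H(1+\sigma)-\sum_j\frac{r_j\sigma}{\sigma+\beta_j}\le\frac\sigma\eta.\tag{9}$$
In particular, $H_x(1+1/T)\ge M/(2T)$. If $M<T$, then also $H_x(1+1/T)\le M/T$.

**Lemma 3.1 (Linear response).** *Suppose that $\eta\sum_jr_j\le1/6$ and $0\le\beta_j\le1/2$.*

*(i) There are $A_i>0$ and $\lambda_i\in[-1/3,1]$ such that, for $|\zeta|>1$,*
$$\frac1{H(\zeta)}=\sum_i\frac{A_i}{\zeta-\lambda_i}=\sum_{m\ge1}k_m\zeta^{-m},\qquad k_m=\sum_iA_i\lambda_i^{m-1}.$$

*(ii) Without projection and from $u^0=0$, the rule (1) gives $u^t=-\sum_{j<t}k_{t-j}\,(g^j-\omega2^{-j-1}g^0)$.*

*(iii) We have $0<k_m\le12k_l$ whenever $m\ge l\ge1$.*

The proof is in Appendix A. We first treat slow response.

**Lemma 3.2 (Slow response).** *Let $h_x=\min\{1,H_x(1+1/T)\}$, and define $h_y$ in the same way. Then $\mathrm{SP}_T\gtrsim\max\{h_x,h_y\}$ for every output rule. Moreover, $\mathrm{GS}_T\gtrsim\sqrt{h_x}$ and $\mathrm{OS}_T\gtrsim\sqrt{h_x}$.*

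*Proof.* Take $\mathcal Y=\{0\}$ and $x^0=0$. Under a constant gradient $-P<0$, Lemma 3.1 gives, for $t\le T$,
$$0\le x^t\le P\sum_{m\le T}k_m\le\frac{eP}{h_x}.$$

For the first claim, let $P=h_x/12$ and $\mathcal X=[-1,1]$. Consider the functions $-Px$ and $-Px+4P(x-1/4)_+^2$. The iterates stay in $[0,1/4]$, so the two runs coincide. An output of at most $3/4$ has gap at least $P/4$ on the first function. Any larger output has gap at least $P/4$ on the second. Exchanging the players gives the bound with $h_y$.

For the other claims, let $P=\sqrt{h_x}/4$, $\mathcal X=\mathbb R$ and
$$f'(x)=\min\{0,\,-P+(x-1/(2P))_+\}.$$
The initial gap is $(1+P^2)/2\le1$. All iterates and anchors lie in $[0,1/(4P)]$, where $\operatorname{gs}=P$ and $\operatorname{os}=P/2$. ∎

The main step is the opposite effect.

**Proposition 3.1 (Fast response).** *There is an absolute constant $\Lambda\ge45$ with the following property. Suppose that the parameters are admissible and $\Lambda M\le T$. Put $\sigma_0=1/(\Lambda M)$. Then there are a number*
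$$q\gtrsim\min\{1,H_y(1+\sigma_0)\}$$
*and an instance in $\mathcal N$, with $n=d=2$ and $f$ affine in $y$, on which $\operatorname{gs}(x^t,y^t)\ge q$ for all $t\le T$. On the same instance, $\operatorname{os}\gtrsim\sqrt q$ at all primal iterates and anchors up to time $T$.*

One primal coordinate will act as a clock that rotates the dual gradient. The next lemma shows that gradients of size $MV$ keep this clock at speed about $V$.

**Lemma 3.3 (A primal clock).** *Suppose that $45M\le T$, and let $V>0$. There are scalar gradients $\gamma_t$ for which the unprojected primal rule, started at $s_0=0$, produces points $s_t$ satisfying, for $t\le T$,*
$$
\begin{gathered}
\frac V2\le\Delta s_t\lesssim V\Big(1+\frac M{t+1}\Big),\qquad\sum_{l\le T}|\Delta s_l-V|\lesssim MV,\\
|\gamma_t|\lesssim MV,\qquad|\Delta\gamma_t|\le\frac{\Delta s_t}4.
\end{gathered}
$$

*Proof.* Let $N=\lceil44M\rceil\le T$ and $P=6NV$, and use the feedback
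$$\gamma_t=-P+\tfrac14(s_t-Vt).$$
The resulting recursion is the primal rule with one more anchor, of weight $1/4$ and rate $0$, driven by the gradients $-(P+Vt/4)$. By Condition 2.1, Lemma 3.1 applies to this rule. Let $\tilde k_m$ be the coefficients of $1/(H_x+1/4)$.

Put $\pi_j=2^{-j-1}$ if $\omega_x=1$, and $\pi=(1,0,0,\dots)$ otherwise. Lemma 3.1(ii) gives
$$\Delta s_t=Pb_t+V(1-a_t),\qquad a_t=1-\frac14\sum_{m=1}^t\tilde k_m,\qquad b_t=\sum_{j=0}^t\pi_j\tilde k_{t+1-j}.\tag{10}$$
Since $H_x>0$ on $(1,\infty)$, we have $\sum_m\tilde k_m\le4$. Thus $a_t$ is nonincreasing with values in $[0,1]$, and $\sum_tb_t\le4$. Lemma 3.1(iii) gives $\tilde k_m\le48/m$, and so $b_t\lesssim1/(t+1)$. Furthermore,
$$\sum_{t\ge0}a_t\zeta^{-t}=\frac\zeta{\zeta-1}\cdot\frac{H_x(\zeta)}{H_x(\zeta)+1/4}.\tag{11}$$
At $\zeta=1+1/T$, this gives $\sum_{t\le T}a_t\le8eM\le22M$. In particular, $a_N\le1/2$.

For $t\ge N$, (10) now gives $\Delta s_t\ge V/2$. For $t<N$, Lemma 3.1(iii) gives
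$$a_t-a_N\le3N\tilde k_{t+1}\le6Nb_t,$$
so again $\Delta s_t\ge V(1-a_N)\ge V/2$. The upper bound on $\Delta s_t$ follows from the bound on $b_t$. Next, $\sum_{l\le T}|\Delta s_l-V|\le4P+22MV$, which also bounds $|\gamma_t|$ as claimed. Finally, $|\Delta\gamma_t|=|\Delta s_t-V|/4\le\Delta s_t/4$. ∎

*Proof of Proposition 3.1.* We choose three absolute constants in order: $B\ge1$ large, then $\kappa\le1$ small, then $\Lambda$ large. Hidden constants in Steps 1–6 do not depend on them.

**Step 1: The frequency.** Apply Lemma 3.1 to the dual rule. Put $\delta_i=1-\lambda_i\in[0,4/3]$ and
$$K(\sigma)=\frac1{H_y(1+\sigma)}=\sum_i\frac{A_i}{\sigma+\delta_i}.$$
Let $\theta$ minimize $\max\{1,K(\sigma)\}\,e^{\sigma/\sigma_0}$ over $[1/T,\sigma_0]$. Set
$$q=\frac\kappa{\max\{1,K(\theta)\}},\qquad\rho=B\sqrt q,\qquad V=\rho\theta.$$
Comparison with $\sigma=\sigma_0$ gives
$$\max\{1,K(\theta)\}\le e\max\{1,K(\sigma_0)\},\qquad q\ge\frac\kappa e\min\{1,H_y(1+\sigma_0)\}.\tag{12}$$
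If $\theta>1/T$, the left derivative of the minimized function at $\theta$ is nonpositive. This forces $K(\theta)\ge1$ and $-K'(\theta)\ge K(\theta)/\sigma_0$. Hence
$$q\sum_i\frac{A_i}{(\theta+\delta_i)^2}\ge\kappa\Lambda M\qquad\text{if }\theta>1/T.\tag{13}$$

**Step 2: The dual gradients.** Take $s_t,\gamma_t$ from Lemma 3.3 with this $V$. Define $\vartheta: \mathbb R\to\mathbb R$ by $\vartheta(0)=0$ and $\vartheta'(a)=\min\{1,(a-1)_+\}$. Let
$$Q(s)=q\,e^{\mathrm i\vartheta(s/\rho)}.$$
Then $|Q|=q$, $|Q'|\le q/\rho$, and $Q'$ is $2B^{-2}$-Lipschitz. Moreover, $Q$ is constant on $(-\infty,\rho]$.

We have $s_{t+1}\le\rho\theta(t+CM)$ and $M\theta\le1/\Lambda$. For large $\Lambda$, therefore,
$$s_{t+1}>\rho\quad\Longrightarrow\quad t\ge\frac1{2\theta}\ \text{ and }\ \Delta s_t\lesssim V.\tag{14}$$
Put $\psi_t=\vartheta(s_{t+\tau}/\rho)$ and $Q_t=qe^{\mathrm i\psi_t}$. For $t\ge4/\theta$ we have $s_t\ge2\rho$, so that $\Delta\psi_t=\Delta s_{t+\tau}/\rho$. Together with (14) and Lemma 3.3, this gives
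$$\psi_0=0,\qquad0\le\Delta\psi_t\le C\theta\le1,\qquad\sum_{t<T}|\Delta\psi_t-\theta|\lesssim1.\tag{15}$$

**Step 3: The dual trajectory.** Let $y^t$ be generated from $y^0=0$ by the unprojected dual rule with $g^t=-Q_t$. Put $\tilde Q_t=Q_t-\omega_y2^{-t-1}Q_0$ and $\tilde Q_{-1}=0$. By Lemma 3.1,
$$y^t=\sum_iA_i\xi_i^t,\qquad\xi_i^{t+1}=\lambda_i\xi_i^t+\tilde Q_t,\qquad\xi_i^0=0.$$
Fix $i$ and drop it from the notation. Since $1-|\lambda|\ge\delta/2$, we have $|\xi^t|\lesssim q/\delta$.

By (15), the sequence $e^{\mathrm i(\psi_t-\theta t)}$ has total variation $\mathcal O(1)$. Abel summation then shows that every sum of consecutive terms $\tilde Q_t$ is $\mathcal O(q/\theta)$. If $\lambda\ge0$, a second Abel summation gives $|\xi^t|\lesssim q/\theta$. If $\lambda<0$, then $\delta\ge\theta$. In both cases,
$$|\xi^t|\lesssim\frac q{\theta+\delta},\qquad|\Delta\xi^t|=|\tilde Q_t-\delta\xi^t|\lesssim q.$$
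Next,
$$\Delta\xi^t=\sum_{j=0}^t\lambda^{t-j}(\tilde Q_j-\tilde Q_{j-1}),\qquad|\tilde Q_j-\tilde Q_{j-1}|\lesssim q(\theta+2^{-j}).$$
For $t\ge1/(2\theta)$, it follows that
$$|\Delta\xi^t|\lesssim q\big(\theta/\delta+|\lambda|^{t/2}+2^{-t/2}\big)\lesssim q\theta/\delta.$$
Combined with $|\Delta\xi^t|\lesssim q$, this gives $|\Delta\xi^t|\lesssim q\theta/(\theta+\delta)$. Sum over $i$ and use $qK(\theta)\le\kappa$. For small $\kappa$,
$$|y^t|\le\tfrac18\quad(t\le T),\qquad|\Delta y^t|\le\theta\quad\big(1/(2\theta)\le t<T\big).\tag{16}$$

**Step 4: The work done by dual ascent.** We claim that, for $m\le T$,
$$W_m:=\sum_{t<m}\langle Q_t,\Delta y^t\rangle\ge c\,\kappa\Lambda Mq\theta^2m-Cq.\tag{17}$$
For each $i$,
$$\langle\tilde Q_t,\Delta\xi^t\rangle=\Big(1-\frac\delta2\Big)|\Delta\xi^t|^2+\frac\delta2\big(|\xi^{t+1}|^2-|\xi^t|^2\big).$$
By (16), replacing $Q_t$ by $\tilde Q_t$ changes $W_m$ by $\mathcal O(q)$. Hence
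$$W_m\ge\frac13\sum_iA_i\sum_{t<m}|\Delta\xi_i^t|^2-Cq.\tag{18}$$

To bound the inner sum from below, multiply the identity
$$\Delta\xi^t-\lambda\Delta\xi^{t-1}=\tilde Q_t-\tilde Q_{t-1}$$
by $e^{-\mathrm i\psi_t}$ and sum over $1\le t<m$. By (15), the imaginary part of the right side is
$$q\sum_{t=1}^{m-1}\sin(\Delta\psi_{t-1})+\mathcal O(q)\ge\frac q2(m\theta-C).$$
Summation by parts bounds the modulus of the left side by $C(\theta+\delta)\sum_{t<m}|\Delta\xi^t|+Cq$. By the Cauchy–Schwarz inequality, there is thus an absolute constant $C_1>1$ such that
$$\sum_{t<m}|\Delta\xi^t|^2\gtrsim\frac{mq^2\theta^2}{(\theta+\delta)^2}\qquad\text{whenever }m\theta\ge C_1.$$
In this case $\theta>1/T$, so (13) and (18) prove (17). If $m\theta<C_1$, then $\kappa\Lambda Mq\theta^2m\le C_1q$, and (17) follows from (18) alone.

**Step 5: The objective.** Put $\nu_t=\langle Q'(s_t),y^t\rangle$. Define $U:\mathbb R\to\mathbb R$ by $U(0)=0$ and
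$$U'(s_t)=\gamma_t-\nu_t\qquad(0\le t\le T).$$
Interpolate $U'$ linearly between these points, and continue it with slope $1/2$ outside $[0,s_T]$.

If $Q'(s_t)\ne0$, then (14) and (16) give $|Q'(s_t)||\Delta y^t|\le q\theta/\rho=V/B^2$. Since $V\le2\Delta s_t$, we get $|\Delta\nu_t|\le CB^{-2}\Delta s_t\le\Delta s_t/4$ for large $B$. Thus $U'$ is $\tfrac12$-Lipschitz.

Let $\mathcal X=\mathbb R\times[0,\rho]$, let $\mathcal Y$ be the unit disk, and start at the origin. Define
$$f(x,y)=U(x_1)+\Big(1-\frac{x_2}\rho\Big)\langle Q(x_1),y\rangle+\frac{qx_2}{2\rho}.\tag{19}$$
The last two terms equal $q\,\Psi(x/\rho,y)$ for a fixed function $\Psi$ whose gradient is Lipschitz on $\mathbb R\times[0,1]\times\mathcal Y$. Their gradient therefore has Lipschitz constant at most $C\max\{\kappa,B^{-2}\}\le1/2$. So Assumption 2.1 holds. The initial gradient is $\mathcal O(B\sqrt q)$, which is at most $1$ for small $\kappa$. The value function is
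$$\phi(x)=U(x_1)+q-\frac{qx_2}{2\rho}.\tag{20}$$

**Step 6: The initial gap.** Although the clock runs for $T$ steps, the dual work prevents $U$ from decreasing by more than a constant. Taylor's theorem gives
$$U(s_{t+1})-U(s_t)=\gamma_t\Delta s_t-\langle Q(s_{t+1})-Q(s_t),y^t\rangle+\mathcal O\big((\Delta s_t)^2\big).$$
Summation by parts gives
$$-\sum_{t<m}\langle Q(s_{t+1})-Q(s_t),y^t\rangle=\sum_{t<m}\langle Q(s_{t+1}),\Delta y^t\rangle+\mathcal O(q).$$
If $\tau=1$, the last sum is $W_m$. If $\tau=0$, then by (14) and (16) it differs from $W_m$ by $\mathcal O(mq\theta^2)=\mathcal O(mV^2)$.

Lemma 3.3 gives $|\gamma_t|+\Delta s_t\lesssim MV$ and $s_m\lesssim V(m+M)$. Using (17) and $V^2=B^2q\theta^2$, we obtain
$$
\begin{aligned}
U(s_m)&\ge W_m-C(MV^2m+M^2V^2+q)\\
&\ge(c\kappa\Lambda-CB^2)Mq\theta^2m-CB^2q.
\end{aligned}
$$
Choose $\Lambda$ so large that the coefficient of $m$ is nonnegative.

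On $[0,s_T]$ we have $|U'|\lesssim B\sqrt q$, and also $\Delta s_t\lesssim B\sqrt q$. Passing from the nodes to the whole line therefore lowers the bound by at most $CB^2q$. By (20),
$$\phi(0)-\inf\phi\le CB^2q\le CB^2\kappa\le1$$
for small $\kappa$. The instance belongs to $\mathcal N$.

**Step 7: The run.** We show by induction that Algorithm 1 applied to (19) produces $x^t=(s_t,0)$ and the sequence $y^t$ of Step 3.

At such a point, $\partial_{x_1}f=U'(s_t)+\nu_t=\gamma_t$, so the first coordinate follows the clock. By (16),
$$\partial_{x_2}f=\frac{q/2-\langle Q(s_t),y^t\rangle}\rho\in\frac q\rho\Big[\frac38,\frac58\Big].$$
The anchors of the second coordinate are zero, so its update direction is positive, with or without optimism. The projection returns this coordinate to $0$. Finally, the dual gradient is $Q(s_{t+\tau})=Q_t$, and the dual projection is inactive by (16). This completes the induction.

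Each $y^t$ is an interior point, so $\operatorname{gs}(x^t,y^t)\ge|Q(s_t)|=q$. By (20), the proximal point of any $(x_1,0)$ has second coordinate $q/(4\rho)$. Hence $\operatorname{os}\ge\sqrt q/(4B)$ at all primal iterates and anchors. With (12), this proves the proposition. ∎

*Proof of Theorem 2.1.* Lemma 3.2 and $h_x\ge M/(2T)$ give the terms $M/T$ and $\sqrt{M/T}$. If $\Lambda M>T$, then $\sqrt{M/T}\gtrsim1$, and the remaining terms follow. Otherwise, (9) gives $H_y(1+\sigma_0)\ge3\sigma_0$. Proposition 3.1 then applies with $q\gtrsim1/M$. ∎

## 4 Suboptimality of Single Smoothing and of Symmetric Parameters

The parameters (3) use a dual anchor that moves, and they treat the two players differently. We now show that, under the usual primal smoothing, neither feature can be dropped.

**Theorem 4.1.** *Let the parameters be admissible, and let the primal rule have one anchor, of weight $r_x\ge1/2$.*

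*(i) If the dual rule has no anchors, or only anchors of rate zero, then $\mathrm{SP}_T\cdot\mathrm{GS}_T^2\gtrsim1/T$.*

*(ii) If the two rules are identical, then $\mathrm{GS}_T\gtrsim1$ and $\mathrm{OS}_T\gtrsim1$.*

*Proof.* If $\Lambda M>T$, Theorem 2.1 makes all three errors $\Omega(1)$. Assume therefore that $\Lambda M\le T$. By (9), $r_x\ge1/2$ and $M\le1/\eta_x+r_x/\beta_x$,
$$H_x(1+\sigma)\ge\frac\sigma{2\eta_x}+\frac12\min\Big\{r_x,\frac{r_x\sigma}{\beta_x}\Big\}\ge\frac14\min\{1,M\sigma\}.\tag{21}$$
Here $r_x/0=\infty$. If $H_y=H_x$, Proposition 3.1 now applies with $q\gtrsim1$. This proves (ii).

For (i), let $R_y$ be the total dual weight. If $R_y\ge\sigma_0$, Lemma 3.2 gives $\mathrm{SP}_T\gtrsim1/M$ and $\mathrm{GS}_T^2\gtrsim M/T$, which suffices.

Suppose that $R_y<\sigma_0$. Since $\mathrm{SP}_T\gtrsim M/T$, it is enough to prove $\mathrm{GS}_T\gtrsim M^{-1/2}$. If $H_y(1+\sigma_0)>1$, this follows directly from Proposition 3.1. Otherwise, (9) and (12) give
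$$\frac\theta{\eta_y}+R_y\ge H_y(1+\theta)\ge\frac{\sigma_0}{2e\eta_y}.$$
Since $\eta_y\le1/6$, we conclude that $\theta\ge\sigma_0/60$.

We now bound the primal residual on the instance (19). By (10),
$$-\gamma_t=P\Big(1-\frac14\sum_{l<t}b_l\Big)+\frac V4\sum_{l<t}a_l\ge Pa_t+\frac V4\sum_{l<t}a_l\ge\frac V4\sum_{l<N}a_l.$$
The last step uses $P=6NV$ and the monotonicity of $a_l$. At $\zeta=1+1/N$, monotonicity also gives $\sum_la_l\zeta^{-l}\le2\sum_{l<N}a_l$. By (11) and (21), the left side is $\Omega(N)$.

The first primal coordinate is unconstrained. Hence, for every $t\le T$,
$$\operatorname{gs}(x^t,y^t)\ge|\gamma_t|\gtrsim MV=BM\theta\sqrt q\gtrsim M^{-1/2}.\qquad\blacksquare$$

**Remark 4.1.** Theorem 2.2 with $M=T^{1/3}$ gives $\mathrm{SP}_T\mathrm{GS}_T^2=\mathcal O(T^{-4/3})$. By part (i), double smoothing therefore has a polynomial advantage over single smoothing with a fixed dual perturbation.

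Part (ii) applies to the symmetric parameters used for Theorem 2.1 of Zheng et al. (2025), which have $r\ge74L$. The $T^{-1/4}$ bound stated there thus cannot hold with a constant independent of $\operatorname{diam}(\mathcal X)$. The instance (19) can be restricted to a compact rectangle, but the length of that rectangle may grow with $T$.

## 5 Conclusion

For smoothed gradient methods with admissible constant parameters, the best joint guarantees on the classes $\mathcal C$ and $\mathcal N$ form a one-parameter family indexed by the primal response time. DS-OGDA attains every member of this family, so further anchors give no improvement in order. For game stationarity the frontier runs from $(T^{-1},1)$ to $(T^{-2/3},T^{-1/3})$. For optimization stationarity it runs from $(T^{-1},1)$ to $(T^{-1/2},T^{-1/4})$.

Two questions remain open. Our lower bound uses the positive weights and real modes in Lemma 3.1, and methods with momentum may have a different frontier. The frontier may also change if the diameter of the primal domain is bounded in the NC-C class.

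## Appendix A: Proof of Lemma 3.1

Let $R=\sum_jr_j$.

**(i)** We have
$$\frac{\zeta(\zeta-1)}{2\zeta-1}=\frac\zeta2-\frac14-\frac{1/8}{\zeta-1/2},\qquad\frac{\zeta-1}{\zeta-1+\beta}=1-\frac\beta{\zeta-1+\beta}.$$
Hence $H(\zeta)=\alpha\zeta+\alpha'-\sum_j\alpha_j/(\zeta-p_j)$, where $\alpha>0$, $\alpha'\in\mathbb R$, $\alpha_j\ge0$ and $p_j\in[1/2,1]$. So $\operatorname{Im}H$ has the sign of $\operatorname{Im}\zeta$, and $H'>0$ on the real line away from the poles. The zeros $\lambda_i$ of $H$ are therefore real and simple. Since $1/H$ vanishes at infinity, it has the stated expansion with $A_i=1/H'(\lambda_i)>0$.

No zero exceeds $1$, by (9). Moreover, $H$ is increasing on $(-\infty,1/2)$. If $\omega=0$, then $H(0)\le-1/\eta+2R<0$, so all zeros are positive. If $\omega=1$, then
$$H(-1/3)\le-\frac4{15\eta}+\frac{8R}5\le0\le H(0).$$
In this case one zero $\lambda_0$ lies in $[-1/3,0]$, and the others lie in $(1/2,1]$.

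**(ii)** Write $\hat u=\sum_{t\ge0}u^t\zeta^{-t}$ as a formal series, and similarly for $g$ and $G$. Since $G^{-1}=G^0=g^0$, the rule (1) gives
$$(\zeta-1)\hat u=-\eta\Big(1+\omega-\frac\omega\zeta\Big)\hat G+\eta\omega g^0,\qquad\hat G=\hat g+\sum_j\frac{r_j(\zeta-1)}{\zeta-1+\beta_j}\,\hat u.$$
Thus $H\hat u=-\hat g+\omega g^0\zeta/(2\zeta-1)$. The claim follows from $\zeta/(2\zeta-1)=\sum_{j\ge0}2^{-j-1}\zeta^{-j}$.

**(iii)** If $\omega=0$, then $k_m$ is positive and nonincreasing. Let $\omega=1$. Expanding $1/H$ at infinity gives
$$k_1=2\eta,\qquad k_2=\eta(1-4\eta R)\ge\eta/3.$$
The sequence $k_m^+=\sum_{i\ne0}A_i\lambda_i^{m-1}$ is nonincreasing and at most $2\eta$. Hence
$$A_0|\lambda_0|=k_2^+-k_2\le\tfrac56k_2^+.$$
Every other zero exceeds $|\lambda_0|$, so $A_0|\lambda_0|^{m-1}\le\frac56k_m^+$ for all $m\ge2$. It follows that $0<k_m^+/6\le k_m\le2k_m^+$ for $m\ge2$, which proves the claim for $l\ge2$. For $l=1$, use $k_m\le\sum_iA_i=k_1$. ∎
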